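# Constant-Factor 1-Wasserstein Transport Plans from Nearest-Neighbor Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy matching approximates optimal transport (OT) using only the order of the distances, and it can lose a factor $n^{0.58}$ on $n$ points. We show that ordinal information does not force this loss. Suppose that every source ranks the targets by distance and that every target names its nearest source. We prove that these data and the marginals determine one transport plan whose cost is within an absolute constant of the 1-Wasserstein distance, for every ground metric consistent with the data. In particular, randomized bipartite matching with two-sided preferences has constant metric distortion. The proof shows that the Wasserstein distance is additive, up to a constant, over metrics with common rankings. The plan comes from a linear program that may have exponential size. When the whole cost matrix is sorted and the masses are rational, we also give a deterministic polynomial-time algorithm with ratio 232. No constant ratio is possible for the $p$-Wasserstein distance with $1<p<\infty$.

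## 1 INTRODUCTION

Optimal transport (OT) compares two distributions through the cheapest way of moving one onto the other. When the cost is a distance, the optimal value is the 1-Wasserstein distance, a standard tool in document retrieval (Kusner et al., 2015). Several popular approximations choose their transport without using the numerical values of the distances. Greedy matching scans the pairs in sorted order. Iterative Constrained Transfers follows the list of neighbors of each source (Atasu and Mittelholzer, 2019).

Houry et al. (2024) made order the basis of a family of fast methods. They observed that the plan computed by Flowtree (Backurs et al., 2020) is a greedy matching, and recovered it from a one-dimensional embedding that preserves comparisons of tree distances. On their text datasets, greedy matching has a relative error below 4%. Its worst-case ratio on $n$ points is nevertheless $\Theta(n^{\log_2(3/2)})$ (Reingold and Tarjan, 1981).

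There are two possible causes of this worst case. The greedy rule may use its information badly, or the order of the distances may not contain enough information to find a good plan. The second would limit every method of this kind. To our knowledge, no guarantee better than the greedy one has been published for general metrics, even when the full order of the cost matrix is available.

We show that the order contains enough information. After recalling the setting (Section 2), we state the main theorem (Section 3), prove it from four propositions (Section 4), and give an efficient method for sorted costs (Section 5). The remaining proofs are in Appendix A. Our contributions are the following:

- We prove that the order of each row of a metric cost matrix and the position of each column minimum determine a constant-factor transport plan. The constant does not depend on the size, the dimension or the marginals. This is a result about information, and we do not give a polynomial-time algorithm for it.
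- We prove that the Wasserstein distance for a sum of metric costs with common rankings is within a constant of the sum of their Wasserstein distances, whatever the number of terms.
- For rational masses, we compute a 232-approximate plan in polynomial time from the sorted list that greedy matching reads. We also show that a constant ratio is impossible for $1<p<\infty$.

## 2 BACKGROUND

Let $\mathcal A$ be a set of $n$ sources and $\mathcal B$ a set of $m$ targets, carrying probability vectors $\mu$ and $\nu$. Let $\mathcal U(\mu,\nu)$ be the set of *plans*, that is, nonnegative matrices with these marginals.

**Definition 1 (Metric cost).** *A matrix $C\in\mathbb R_+^{\mathcal A\times\mathcal B}$ is a* metric cost *if $C(a,b)\le C(a,b')+C(a',b')+C(a',b)$ for all $a,a',b,b'$. Its optimal transport value is*
$$W_C=\min_{\Pi\in\mathcal U(\mu,\nu)}\langle C,\Pi\rangle .$$

Metric costs are exactly the restrictions of pseudometrics on $\mathcal A\sqcup\mathcal B$. Indeed, the shortest-path distance of the complete bipartite graph with lengths $C$ extends $C$. Thus $W_C$ is a 1-Wasserstein distance. The definition also covers the costs $d^p$ for a metric $d$ and $0<p\le1$.

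### 2.1 Ordinal Information

**Definition 2 (Ranking data).** Ranking data *consist of a linear order of $\mathcal B$ for each source $a$, and a source $\pi(b)$ for each target $b$. A cost $C$ is* consistent *with the data if each row $C(a,\cdot)$ is nondecreasing along the order of $a$, and $\pi(b)$ minimizes $C(\cdot,b)$ for each $b$.*

Two-sided preference lists, which order every row and every column, contain ranking data. A sorted list of all $nm$ pairs contains two-sided preference lists.

### 2.2 Metric Distortion

In social choice, the worst ratio of an ordinal rule over all consistent metrics is called its *distortion*. For minimum-cost matching with row orders alone, Caragiannis et al. (2016) obtained distortion $O(n)$, and Charikar et al. (2026) recently improved this to $O(n^{\log_4 3})$. Anari et al. (2023) proved that every rule in that model, even a randomized one, has distortion $\Omega(\log n)$.

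With two-sided lists, the natural rule is the stable matching. In the absence of ties it is the greedy matching, and Emek et al. (2015) studied the cost of stability in metric spaces. Constant distortion is known on the line (Filos-Ratsikas et al., 2025) and for maximum-weight matching (Anshelevich and Zhu, 2017). Ottolini and Steinerberger (2025) analyzed greedy matching for the costs $d^p$ with $p<1/2$.

## 3 RANKINGS AS A PROXY FOR THE GROUND COST

Our main result is the following.

**Theorem 1.** *There is an absolute constant $\alpha$ with the following property. For all ranking data and all marginals $\mu,\nu$, there is a plan $\Pi\in\mathcal U(\mu,\nu)$ such that*
$$\langle C,\Pi\rangle\le\alpha\,W_C$$
*for every metric cost $C$ consistent with the data.*

The plan is an average of vertices of $\mathcal U(\mu,\nu)$. Sampling one gives a plan with at most $n+m-1$ nonzero entries and the same expected cost. For uniform marginals with $n=m$, the vertices are perfect matchings, so we obtain a randomized matching rule of constant distortion. By the lower bound of Anari et al. (2023), the sources $\pi(b)$ cannot be dropped from the data.

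Theorem 1 follows from a property of the Wasserstein distance itself.

**Theorem 2.** *There is an absolute constant $\alpha$ such that, if $C_1,\dots,C_k$ are metric costs consistent with the same ranking data, then for all marginals*
$$\sum_iW_{C_i}\le W_{C_1+\dots+C_k}\le\alpha\sum_iW_{C_i}.$$

The first inequality holds for all costs. The second needs common rankings: for $n=m=2$, the two perfect matchings can each have cost zero for a different metric.

*Proof of Theorem 1 from Theorem 2.* The consistent metric costs form a polyhedral cone. Let $C_1,\dots,C_k$ generate it. With $t$ ranging over probability vectors, the minimax theorem gives
$$\min_\Pi\max_i\big(\langle C_i,\Pi\rangle-\alpha W_{C_i}\big)=\max_t\Big(W_{\sum_i t_iC_i}-\alpha\sum_iW_{t_iC_i}\Big)\le0 .$$
Let $\Pi$ solve the linear program on the left. For $C=\sum_it_iC_i$ with $t_i\ge0$, we get $\langle C,\Pi\rangle\le\alpha\sum_it_iW_{C_i}\le\alpha W_C$. □

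The result does not extend to higher powers of the distance.

**Proposition 1.** *Let $1<p<\infty$. There are uniform marginals on $n$ sources and $n$ targets, and two metric costs sorted by the same list, such that every plan $\Pi$ satisfies*
$$\langle C^p,\Pi\rangle^{1/p}\ge n^{(p-1)/p^2}\,(W_{C^p})^{1/p}$$
*for one of the two costs $C$. Powers are taken entrywise.*

The example has sources $0,\dots,n-1$, targets $1,\dots,n$, and the costs $|a-b|$ and $\min(|a-b|,1)$. It also shows why Theorem 1 cannot be proved by solving OT for an arbitrary consistent metric. The shift $a\mapsto a+1$ is optimal for the first cost and loses a factor $n$ for the second.

## 4 APPROXIMATE ADDITIVITY OF OPTIMAL TRANSPORT

We prove Theorem 2 by splitting an optimal dual potential into one piece for each cost. The splitting uses a reference metric $D$ built from the rankings. Each piece is then bounded by the Wasserstein distance of its own cost, plus a remainder. The remainders add up to less than half of the quantity being estimated.

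Throughout, $Q$ is a sufficiently large absolute constant and $\xi=1/(600Q^2)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants that **do not depend on $Q$**.

### 4.1 Step 1: A Reference Metric

A target can rank the other targets, with some error, by borrowing the list of its nearest source. This leads to the following setting.

**Definition 3 (Ranked family).** *A* ranked family *consists of a finite set $X$ with $|X|\ge2$, a linear order $\prec_y$ on $X$ starting with $y$ for each $y\in X$, metrics $d_1,\dots,d_k$ on $X$, and errors $\varepsilon_i(y)\ge0$. Writing $\bar d=\sum_id_i$ and $\bar\varepsilon=\sum_i\varepsilon_i$, we require for all $i$, all $x$ and all $y\ne z$:*

- *(R1) if $x\prec_yz$, then $d_i(x,y)\le d_i(y,z)+\varepsilon_i(y)$;*
- *(R2) $\varepsilon_i(y)\le2d_i(y,z)$;*
- *(R3) $\bar\varepsilon(y)\le\xi\,\bar d(y,z)$.*

Fix a ranked family. Let $\Omega\ge2$ bound the ratio of any two nonzero distances of the same $d_i$. We define two kinds of *moves* between unordered pairs of distinct points.

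- If $y\ne x\prec_yz$, a *short move* with *pivot* $y$ goes from $\{y,z\}$ to $\{x,z\}$ or to $\{x,y\}$. Its factor is $2+Q^2\bar\varepsilon(y)/\bar d(y,z)$, which lies in $[2,3]$.
- If $z^+$ immediately follows $z$ in $\prec_y$, a *long move* goes from $\{y,z\}$ to $\{y,z^+\}$. Its factor is $\Omega$.

By (R1), a short move $e\to e'$ with pivot $y$ satisfies
$$d_i(e')\le2d_i(e)+\varepsilon_i(y).\tag{1}$$

Fix a *top pair*, formed by some point and the last point of its order. It can be reached by moves from every pair. Let $1/\rho(e)$ be the least product of factors along moves from $e$ to the top pair. Then $\rho(e')\le\kappa\rho(e)$ for every move $e\to e'$ of factor $\kappa$.

**Definition 4 (Reference metric).** *Let $D_0=\sqrt{\rho\,\bar d}$. The* reference metric *$D$ is the shortest-path metric on $X$ for the lengths $D_0$.*

The factor 2 and the passage to shortest paths come from the metrization argument of Frink (1937). The extra term in the factor will pay for the errors $\varepsilon_i$. The geometric mean with $\bar d$ prevents this term from creating very short paths. In a *walk*, consecutive points are always assumed distinct.

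**Proposition 2.** *We have $D\asymp D_0$. Moreover, let the steps of a walk from $x$ to $y\ne x$ be divided into two classes $E_1,E_2$. Then for every $i$,*
$$\sum_{e\in E_1}\frac{d_i(e)}{d_i(x,y)}+\sum_{e\in E_2}\frac{D(e)}{D(x,y)}\gtrsim1 .$$

### 4.2 Step 2: Envelopes and Remainders

All subsets of $X$ considered below have at least two points. We extend $d_i,\bar d,\rho,D_0$ and $D$ to sets by taking the maximum over pairs. The *envelope* of $d_i$ is
$$\tilde d_i(J)=\max_H\ d_i(H)\frac{D(J)}{D(J\cup H)}=D(J)\max_{H\supseteq J}\frac{d_i(H)}{D(H)} .$$
Call $H$ *deficient for $i$* if $\tilde d_i(H)>Q^9d_i(H)$. The *remainder* is
$$R_i(J)=\max_{H\text{ deficient for }i}\ \tilde d_i(H)\frac{D(J)}{D(J\cup H)},$$
with $R_i=0$ if no set is deficient. By construction,
$$\tilde d_i\le\max(Q^9d_i,R_i).\tag{2}$$
If $J\subseteq J'$, then $D(J\cup H)\le D(J'\cup H)\le D(J')+D(J\cup H)$. Hence both $h=\tilde d_i$ and $h=R_i$ satisfy
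$$\frac{h(J')}{D(J')}\le\frac{h(J)}{D(J)}\qquad\text{and}\qquad h(J)\le2h(J').\tag{3}$$

A single envelope can be much larger than its metric. The remainders are small in total, however.

**Proposition 3.** *For every pair $e$, we have $\sum_iR_i(e)\lesssim\bar d(e)/Q$.*

### 4.3 Step 3: Splitting the Potential

**Proposition 4.** *Every function $f$ with $|f(x)-f(y)|\le\bar d(x,y)$ on $X$ can be written as $f=\sum_if_i$, where $|f_i(x)-f_i(y)|\lesssim\tilde d_i(\{x,y\})$ for all $i$ and all $x\ne y$.*

When each $d_i$ is a concave function of $D$, this is a case of the K-divisibility theorem of interpolation theory (Brudnyi and Krugljak, 1991; Cwikel, 1984). Here the dependence on the scale varies from point to point, and we give a direct proof.

### 4.4 Step 4: Combining Two Plans

Let $h_1,h_2$ be positive functions on subsets of $X$, each satisfying $h(J)\le2h(J')$ for $J\subseteq J'$. We evaluate them on a walk through its set of points. Call them *$c$-compatible*, for $0<c\le1$, if the following holds. Whenever a walk $P$ is cut into consecutive subwalks $I$, each assigned a class $j(I)\in\{1,2\}$,
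$$\sum_I\frac{h_{j(I)}(I)}{h_{j(I)}(P)}\ge c.\tag{4}$$
We also regard $h_1,h_2$ as cost matrices on $X\times X$ with zero diagonal.

**Proposition 5.** *Let $h_1,h_2$ be $c$-compatible, and suppose that $|f(x)-f(y)|\le\max_jh_j(\{x,y\})$ for $x\ne y$. For any probability vectors $\mu,\nu$ on $X$ and any $\Pi_1,\Pi_2\in\mathcal U(\mu,\nu)$,*
$$\langle f,\mu-\nu\rangle\lesssim c^{-3}\big(\langle h_1,\Pi_1\rangle+\langle h_2,\Pi_2\rangle\big).$$
*If $R_i\ne0$, then $Q^9d_i$ and $R_i$ are $c$-compatible with $c\gtrsim1$.*

### 4.5 Proof of Theorem 2

*Ranked families.* Consider a ranked family and two probability vectors $\mu',\nu'$ on $X$. Let $\bar\Pi$ be an optimal plan for $\bar d$. By Kantorovich duality, $W_{\bar d}=\langle f,\mu'-\nu'\rangle$ for some $f$ that is 1-Lipschitz for $\bar d$. Split $f$ by Proposition 4.

By (2), Proposition 5 applies to a constant multiple of $f_i$. Take for $\Pi_1$ an optimal plan for $d_i$, and take $\Pi_2=\bar\Pi$. This gives
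$$\langle f_i,\mu'-\nu'\rangle\lesssim Q^9W_{d_i}+\langle R_i,\bar\Pi\rangle .$$
If $R_i=0$, the same bound follows directly from (2). We sum over $i$ and apply Proposition 3:
$$W_{\bar d}\lesssim Q^9\sum_iW_{d_i}+\frac1QW_{\bar d}.$$
The hidden constant does not depend on $Q$, so the last term can be absorbed when $Q$ is large. Therefore
$$W_{\bar d}(\mu',\nu')\lesssim Q^9\sum_iW_{d_i}(\mu',\nu').\tag{5}$$

*Reduction to a ranked family.* By adding a small constant to all entries and using continuity, we may assume that every $C_i$ is positive. Let $d_i$ be its shortest-path extension to $\mathcal A\sqcup\mathcal B$.

For $y\in\mathcal B$, put $\varepsilon_i(y)=2C_i(\pi(y),y)$. Let $\prec_y$ start with $y$ and continue in the order of $\pi(y)$. If $y\ne x\prec_yz$, then
$$d_i(x,y)\le C_i(\pi(y),x)+\tfrac12\varepsilon_i(y)\le C_i(\pi(y),z)+\tfrac12\varepsilon_i(y)\le d_i(y,z)+\varepsilon_i(y),$$
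which is (R1). Every path from $y$ starts with an edge of length at least $C_i(\pi(y),y)$, which gives (R2).

To obtain (R3), we filter the targets as in the $k$-median algorithm of Charikar et al. (2002). Scan them by increasing $\bar\varepsilon$, and keep $y$ if $\bar d(y,z)\ge\bar\varepsilon(y)/\xi$ for every $z$ already kept. The set $X$ of kept targets satisfies (R3). Every target $b$ has a point $\varphi(b)\in X$ with $\bar d(b,\varphi(b))\le\bar\varepsilon(b)/\xi$.

For a source $a$ with first choice $\beta(a)$, put $\varphi(a)=\varphi(\beta(a))$. Note that $\varepsilon_i(\beta(a))\le2C_i(a,\beta(a))$. Let $\mu',\nu'$ be the images of $\mu,\nu$ under $\varphi$, and let $\Delta_i$ be the total $d_i$-cost of these two displacements. Both $\sum_a\mu_aC_i(a,\beta(a))$ and $\sum_b\nu_bC_i(\pi(b),b)$ are at most $W_{C_i}$. Hence
$$\sum_i\Delta_i\le(1+4/\xi)\sum_iW_{C_i}.$$
The triangle inequality gives $W_{\sum_iC_i}\le W_{\bar d}(\mu',\nu')+\sum_i\Delta_i$ and $W_{d_i}(\mu',\nu')\le W_{C_i}+\Delta_i$. Together with (5), which is trivial if $|X|=1$, this proves the theorem. □

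## 5 A POLYNOMIAL-TIME METHOD FOR SORTED COSTS

Suppose now that we are given a list $e_1,\dots,e_{nm}$ of all source–target pairs, sorted by cost.

**Theorem 3.** *Let all masses be multiples of $1/N$. From the sorted list and the marginals, Algorithm 1 computes a plan $\Pi$ deterministically in time polynomial in $n$, $m$ and $\log N$. Its entries are multiples of $1/N$, and $\langle C,\Pi\rangle\le232\,W_C$ for every metric cost $C$ that is nondecreasing along the list.*

The algorithm first builds a metric $D$ such that every admissible cost is within a constant of a concave function of $D$. It then matches mass irrevocably, as the greedy rule does, but in batches of geometrically growing cost. Geometric batches are a standard device in incremental approximation (Lin et al., 2010). Our bound for one batch is the shortcutting argument used by Matuschke et al. (2019).

For a path $P$ with edge lengths $\ell$, write $\|P\|=\max\big(\sum_{e\in P}\ell(e),\,2\max_{e\in P}\ell(e)\big)$.

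**Algorithm 1: Batched greedy transport.**

**input:** the sorted list and $\mu,\nu$. **output:** a plan $\Pi$.

1. Set $\ell(e_1)=1$. For $t\ge2$, let $\ell(e_t)$ be the least $\|P\|$ over paths $P$ that use only $e_1,\dots,e_{t-1}$ and join the ends of some $e_s$ with $s\ge t$. If there is no such path, set $\ell(e_t)=\Omega\,\ell(e_{t-1})$.
2. Let $D$ be the shortest-path metric for $\ell$. Let $c(u)$ be the least $D$-cost of a partial plan of mass $1-u$.
3. Define $0=u_T<\dots<u_0=1$ backwards: $u_{t-1}$ is the least multiple of $1/N$ with $c(u_{t-1})\le c(u_t)/4$.
4. Start from $\Pi=0$. For $t=1,\dots,T$, add a partial plan of mass $u_{t-1}-u_t$ and least $D$-cost between the masses still unmatched.

Here $\Omega$ is a formal symbol larger than every number. Lengths are polynomials in $\Omega$, compared lexicographically from the leading term. The run is therefore the same as for every sufficiently large real $\Omega$.

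## 6 CONCLUSION

The rankings of the sources and one nearest neighbor for each target determine a constant-factor plan for the 1-Wasserstein distance in every metric space. The polynomial worst case of greedy matching is therefore caused by the greedy rule and can be avoided with the same information.

The constant in Theorem 1 is very large, and we have not optimized it. We do not know whether such a plan can be found in polynomial time from ranking data alone, or whether it can be a single matching when the marginals are uniform. Algorithm 1 has both properties for sorted costs, but it is much slower than greedy matching.

## A PROOFS

### A.1 Paths in the Reference Metric

*Proof of Proposition 2.* We first consider a path $x_0,\dots,x_l$ of distinct points, and select one of its edges by a random halving process.

**The process.** A node is an interval $(p,q)$ of indices, and we evaluate distances on its end pair $\{x_p,x_q\}$. The process starts at $I_0=(0,l)$ and stops at the time $\tau$ when it reaches an edge.

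At a node with $q\ge p+2$, fix $j\in[p,q-1]$ such that $x_j$ ranks $x_p$ before $x_q$, while $x_{j+1}$ ranks $x_q$ before $x_p$. Such a $j$ exists because each point ranks itself first. Call $(j,j+1)$ the splitting edge. If it is the first or last edge of the node, the process goes directly to it. Otherwise the process goes to $(p,j+1)$ or $(j,q)$, each with probability $1/2$.

In every case $I_t\to I_{t-1}$ is a short move, whose pivot $y_t$ is the new endpoint of $I_t$. A node of depth $t$ in the resulting tree has probability $2^{-t}$, or $2^{1-t}$ if it is a leaf reached by a forced step.

An edge passes to both children only when it is an interior splitting edge. It is then an end edge of all later nodes that contain it. Thus each edge is a leaf at most twice and a splitting edge at most three times, and each interior point is a pivot at most six times.

Iterating (1) gives $d_i(I_0)\le2^\tau d_i(I_\tau)+\sum_{t\le\tau}2^{t-1}\varepsilon_i(y_t)$. Taking expectations on the event $\{I_\tau\in E_1\}$, we obtain
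$$\mathbb P(I_\tau\in E_1)\,d_i(I_0)\le4\sum_{e\in E_1}d_i(e)+6\sum_{0<j<l}\varepsilon_i(x_j).\tag{6}$$

**A moment bound.** Put $Z_t=2^tD_0(I_t)$. We prove by induction on $l$ that
$$\mathbb E\,(Z_0/Z_\tau)^2\le4.\tag{7}$$
The case $l=1$ is trivial. For $l\ge2$, let $\gamma_t=\bar\varepsilon(y_t)/\bar d(I_t)$, which is at most $\xi$ by (R3). Then
$$\rho(I_{t-1})\le(2+Q^2\gamma_t)\rho(I_t),\qquad\bar d(I_{t-1})\le(2+\gamma_t)\bar d(I_t).$$
Let $T$ be the first $t\ge1$ at which one of the following holds:

- (a) $I_t$ is an edge;
- (b) $2^t\bar d(I_t)\ge4\bar d(I_0)$;
- (c) $\gamma_1+\dots+\gamma_t\ge1/(2Q^2)$.

We have $\gamma_1+\dots+\gamma_T\le Q^{-2}$. So for $t\le T$, both $2^t\rho(I_t)/\rho(I_0)$ and $2^t\bar d(I_t)/\bar d(I_0)$ are at least $\exp(-1/2)>0.6$. Hence $(Z_0/Z_T)^2\le2.8$ always, and $(Z_0/Z_T)^2\le1/2.4$ in case (b).

We next show that (c) is unlikely. Call a node *live* if it is visited at a time $1\le t<T$. Given a live node $J$ with pivot $y$, descend through the children that keep the endpoint $y$ for as long as they are live. Let $J'$ be the last node reached. By (R3) and the failure of (b) at $J'$,
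$$\bar\varepsilon(y)\le\xi\bar d(J')\le4\xi\,\mathbb P(J')\,\bar d(I_0).$$
From $J'$, the next step reaches time $T$ with probability at least $1/2$. The distinct nodes $J'$ therefore have total probability at most 2. Each comes from at most two nodes $J$, one for each of its endpoints. Thus $\bar\varepsilon$ summed over the pivots of all live nodes is at most $16\xi\bar d(I_0)$. It follows that
$$\mathbb E(\gamma_1+\dots+\gamma_T)\le\xi+16\xi/0.6\le28\xi .$$
By Markov's inequality, (c) holds at time $T$ with probability at most $56Q^2\xi<0.1$. Applying the induction hypothesis to the shorter path $I_T$, we get
$$\mathbb E\,(Z_0/Z_\tau)^2\le\max(2.8,\ 4/2.4)+0.1\cdot2.8\cdot4<4 .$$

**Conclusion.** By (7), $\mathbb P(Z_\tau<Z_0/4)\le1/4$. Hence
$$\mathbb P(I_\tau\in E_2)\le\frac14+\frac{4\,\mathbb E[Z_\tau\mathbf 1_{I_\tau\in E_2}]}{Z_0}\le\frac14+16\sum_{e\in E_2}\frac{D_0(e)}{D_0(I_0)}.\tag{8}$$
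Taking a shortest path with all its edges in $E_2$ gives $D_0/22\le D\le D_0$.

Now consider a general walk. Deleting a loop, or merging two consecutive steps of the same class, does not increase the sum in the statement. We may thus assume that the walk is a path of distinct points whose classes alternate. Every interior point then lies on an edge of $E_1$, so (R2) gives $\sum_{0<j<l}\varepsilon_i(x_j)\le4\sum_{e\in E_1}d_i(e)$. The probabilities in (6) and (8) add up to 1, which proves the claim. □

### A.2 Total Size of the Remainders

We use the following form of the lemma of Frink (1937). If a positive symmetric function $\phi$ on pairs satisfies $\phi(x,z)\le2\max(\phi(x,y),\phi(y,z))$, then $\phi(x_0,x_l)\le4\sum_j\phi(x_{j-1},x_j)$ along every path.

Call a positive function $\phi$ on pairs a *gauge* if $\phi(e')\le4\phi(e)$ for every short move $e\to e'$. By (1) and (R2), each $d_i$ is a gauge, and so are $\bar d$, $\rho$ and $D_0$. Every gauge satisfies $\phi(x,z)\le4\max(\phi(x,y),\phi(y,z))$. Consequently, if $x\in J$ and $z$ is the last point of $J$ for $\prec_x$, then
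$$\phi(J)\asymp\phi(x,z)\quad\text{for every gauge }\phi.\tag{9}$$
In particular, $\bar d(J)\asymp\sum_id_i(J)$ and $D(J)\asymp\sqrt{\rho(J)\bar d(J)}$. Write $\omega_i(J)=d_i(J)/D(J)$.

**Lemma A.** *Let $e$ be a pair, and let $e\subseteq J_i\subseteq J_i'$ for each $i$. Then:*

1. *$d_i(J_i')/d_i(J_i)\lesssim\big(D(J_i')/D(J_i)\big)^6$;*
2. *$\sum_i\omega_i(J_i')\lesssim\bar d(e)/D(e)$;*
3. *the sum of $\omega_i(J_i')$ over the indices with $\omega_i(J_i')\ge Q^2\omega_i(J_i)$ is $\lesssim\bar d(e)/(QD(e))$.*

*Proof.* Let $e=e_0,e_1,\dots,e_T$ be a sequence of moves to the top pair with the least product of factors. Put $\rho_t=\rho(e_t)$ and $S_t=e_0\cup\dots\cup e_t$. The move $e_t\to e_{t+1}$ has factor $\rho_{t+1}/\rho_t\ge2$. Consecutive pairs share a point, so Frink's lemma applied to $\sqrt\rho$ gives $\rho(S_t)\asymp\rho_t$.

**Comparison with the sets $S_t$.** We claim that for every $J\supseteq e$ there is an index $t$ such that $\phi(J)\asymp\phi(S_t)$ for all gauges $\phi$.

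Fix $x\in e$ and let $z$ be the last point of $J$ for $\prec_x$. Let $t$ be the largest index such that no point of $S_t$ comes after $z$ in $\prec_x$. Then $\phi(S_t)\lesssim\phi(J)$ by (9). If $t=T$, the claim follows from $\phi(e_T)\asymp\phi(X)$. Otherwise $S_{t+1}=S_t\cup\{v\}$ with $z\prec_xv$, so $\phi(J)\lesssim\phi(S_{t+1})$.

If the move $e_t\to e_{t+1}$ is short, then $\phi(S_{t+1})\lesssim\phi(S_t)$ and we are done. If it is long, it goes from $\{y,u\}$ to $\{y,v\}$, where $v$ immediately follows $u$ in $\prec_y$. There are two cases.

- If $z\preceq_yu$, then $z=y$ or $\phi(y,z)\le4\phi(y,u)$. Hence $\phi(J)\lesssim\phi(S_t)$, and the index $t$ works.
- If $v\preceq_yz$, then $\phi(y,v)\le4\phi(y,z)\lesssim\phi(J)$. Hence $\phi(S_{t+1})\lesssim\phi(J)$, and the index $t+1$ works.

This proves the claim. Let $t_i,t_i'$ be such indices for $J_i,J_i'$. If $t_i'<t_i$, then $t_i$ also works for $J_i'$. We may therefore assume that $t_i\le t_i'$.

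**Part 1.** A short move multiplies $d_i(S_t)$ by at most 5, and a long move by at most $1+\Omega$. Both numbers are at most the cube of the factor of the move. So for $t\le t'$,
$$\frac{d_i(S_{t'})}{d_i(S_t)}\le\Big(\frac{\rho_{t'}}{\rho_t}\Big)^3\lesssim\Big(\frac{D(S_{t'})}{D(S_t)}\Big)^6 .$$

**Accumulated errors.** Put $U_i(t)=d_i(S_t)/\rho_t$ and $U=\sum_iU_i$. Then
$$\omega_i(S_t)\asymp U_i(t)/\sqrt{U(t)},\qquad\bar d(e)/D(e)\asymp\sqrt{U(0)} .$$
Let $\eta_i(t)$ be the sum of $\varepsilon_i(y_s)/\rho_{s+1}$ over the short moves $e_s\to e_{s+1}$ with $s\ge t$, where $y_s$ is the pivot. For such a move, (1) and the definition of the factor give
$$\frac{\bar d(e_s)}{\rho_s}-\frac{\bar d(e_{s+1})}{\rho_{s+1}}\ge(Q^2-1)\frac{\bar\varepsilon(y_s)}{\rho_{s+1}} .$$
For a long move, the left side is nonnegative. Telescoping yields
$$\sum_i\eta_i(t)\le U(t)/(Q^2-1).\tag{10}$$
By (1) and the choice of $\Omega$, we also have $d_i(e_s)\le\rho_s(U_i(t)+\eta_i(t))$ for $s\ge t$. Since $d_i(S_{t'})\le d_i(S_t)+\sum_{t<s\le t'}d_i(e_s)$ and $\rho_s$ at least doubles at each step,
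$$U_i(t')\le2\big(U_i(t)+\eta_i(t)\big)\qquad\text{for }t\le t'.\tag{11}$$
In particular, $U(t)\le4U(0)$ for all $t$.

**Part 2.** For $j\ge-1$, let $\mathcal T_j$ be the set of $t$ with $4^{-j-1}<U(t)/U(0)\le4^{-j}$. Applying (10) and (11) at the least element of $\mathcal T_j$ gives
$$\sum_{i:\,t_i'\in\mathcal T_j}\omega_i(J_i')\lesssim2^{-j}\sqrt{U(0)}.\tag{12}$$
We sum over $j$.

**Part 3.** By (12), the indices with $U(t_i')\le U(0)/Q^2$ contribute $\lesssim\sqrt{U(0)}/Q$. For any other index in the sum, $U(t_i')\ge U(t_i)/(4Q^2)$. The hypothesis then gives $U_i(t_i')\gtrsim Q\,U_i(t_i)$. For large $Q$, (11) forces $U_i(t_i')\le4\eta_i(0)$, and so $\omega_i(J_i')\lesssim Q\,\eta_i(0)/\sqrt{U(0)}$. By (10), these terms also add up to $\lesssim\sqrt{U(0)}/Q$. □

*Proof of Proposition 3.* Fix $i$ with $R_i\ne0$. Let $H$ be a deficient set that attains $R_i(e)$, and put $J=e\cup H$. Choose $H'\supseteq H$ with $\tilde d_i(H)=D(H)\omega_i(H')$. Then
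$$\frac{R_i(e)}{D(e)}=\frac{\tilde d_i(H)}{D(J)}=\frac{d_i(H')\,D(H)}{D(H')\,D(J)} .$$
We have $d_i(H')\ge\tilde d_i(H)>Q^9d_i(H)$. Part 1 of Lemma A, applied with any pair inside $H$, gives $D(H')\ge QD(H)$ for large $Q$.

Suppose first that $D(J)\ge QD(H)$. Since $d_i(H')\le\omega_i(J\cup H')\big(D(J)+D(H')\big)$, we get
$$R_i(e)/D(e)\le\tfrac2Q\,\omega_i(J\cup H').$$
Part 2 of Lemma A bounds the sum over these indices.

Suppose next that $D(J)<QD(H)$. Part 1 gives $d_i(J)\lesssim Q^6d_i(H)$. By (3), $\tilde d_i(J)\ge\tilde d_i(H)/2\ge Q^2d_i(J)$ for large $Q$. Choose $J'\supseteq J$ with $\tilde d_i(J)=D(J)\omega_i(J')$. Then $\omega_i(J')\ge Q^2\omega_i(J)$ and $R_i(e)/D(e)\le2\omega_i(J')$. Part 3 bounds the sum over these indices. □

### A.3 Splitting of Lipschitz Functions

*Proof of Proposition 4.* We represent each envelope by a density on scales. We then write $f$ as an integral against the sum of these densities.

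**Slopes.** For $x\in X$ and $s>0$, put
$$w_i(x,s)=\max_{u,v\in X}\frac{d_i(u,v)}{s+D(x,u)+D(x,v)} .$$
For $r=D(x,y)>0$, we have $d_i(x,y)/2\le r\,w_i(x,r)\le\tilde d_i(\{x,y\})$. We add an auxiliary index 0 with $w_0(x,s)=\delta s^{-1/2}$, where $\delta>0$. Comparing denominators shows that, for all $i\ge0$,
$$w_i(x,s)\le w_i(y,t)\max\Big(1,\frac{t+2D(x,y)}s\Big).\tag{13}$$
In particular, $w_i(x,s)$ is nonincreasing in $s$ and $s\,w_i(x,s)$ is nondecreasing.

**Densities.** We construct functions $g_i\ge0$ such that
$$\tfrac14r\,w_i(x,r)\le\int_0^\infty g_i(x,s)\min(1,r/s)\,ds\le4r\,w_i(x,r)\qquad\text{for }r>0,\tag{14}$$
$$\int_\sigma^\infty|g_i(x,s)-g_i(y,s)|\,ds\le120\,D(x,y)\,w_i(x,\sigma)\qquad\text{for }\sigma\ge D(x,y)>0.\tag{15}$$
For $i=0$, take $g_0=w_0$. For a fixed $i\ge1$ and $j\in\mathbb Z$, define
$$\tau_j(x)=\max_{u,v}\big(2^{-j}d_i(u,v)-D(x,u)-D(x,v)\big)\ge0 .$$
These functions are 2-Lipschitz for $D$, vanish for large $j$, and satisfy $2\tau_{j+1}\le\tau_j$. For $s>0$, we have $\tau_j(x)\ge s$ if and only if $w_i(x,s)\ge2^j$. Put
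$$I_j(x)=\big(\tau_j(x)+2\tau_{j+1}(x),\ 2\tau_j(x)\big],\qquad g_i(x,\cdot)=\sum_j2^j\mathbf 1_{I_j(x)} .$$
The lengths of these intervals telescope: $\sum_{l\ge j}2^l|I_l|=2^j\tau_j$.

Given $r$, choose $j$ with $2^j\le w_i(x,r)<2^{j+1}$, so that $\tau_{j+1}<r\le\tau_j$. In (14), each term $l\le j$ contributes at most $2^lr$. The terms $l>j$ contribute at most $2^{j+1}\tau_{j+1}$ in total. The terms $l\ge j$ contribute at least $2^j\tau_j\cdot r/(2\tau_j)$. This proves (14).

The symmetric difference of $I_j(x)$ and $I_j(y)$ has length at most $10D(x,y)$. If either interval meets $(\sigma,\infty)$, then $2^j\le\max(w_i(x,\sigma/2),w_i(y,\sigma/2))\le6w_i(x,\sigma)$ by (13). Summing over these $j$ proves (15).

**A measure on scales.** Let $w$ and $g$ be the sums over $i\ge0$, and put $\theta(x,s)=s\,w(x,s)$. The sums satisfy (13)–(15). After halving $f$, we have $|f(x)-f(y)|\le\theta(x,D(x,y))$. Define
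$$\lambda_x(ds)=\frac{g(x,s)}{\theta(x,s)}\,ds .$$
This measure is finite on compact subintervals of $(0,\infty)$. Because of the index 0, it is infinite on every half-line. For $\sigma\ge r=D(x,y)$, (13)–(15) give
$$|\lambda_x-\lambda_y|\big((\sigma,\infty)\big)\le\frac1{\theta(x,\sigma)}\int_\sigma^\infty\Big(3|g(x,s)-g(y,s)|+\frac{2r}s\,g(x,s)\Big)ds\lesssim\frac r\sigma.\tag{16}$$

Suppose that $\sigma\le t$ and $\lambda_x[\sigma,t]\le1/8$. For any $r>0$, split the integral in (14) at $\sigma$ and $t$. On the middle part, use $\theta(x,s)\min(1,r/s)\le\theta(x,r)$. This gives $\frac14\theta(x,r)\le4\theta(x,\sigma)+\frac18\theta(x,r)+4r\,w(x,t)$, that is,
$$\theta(x,r)\le32\,\theta(x,\sigma)+32\,r\,w(x,t).\tag{17}$$

**Smoothing.** Define the infimal convolution
$$F(x,t)=\min_{z\in X}\big(f(z)+32\,w(x,t)D(x,z)\big).$$
By (17),
$$0\le f(x)-F(x,t)\le32\,\theta(x,\sigma)\qquad\text{if }\sigma\le t\text{ and }\lambda_x[\sigma,t]\le1/8.\tag{18}$$
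A minimizer $z\ne x$ satisfies $32w(x,t)\le w(x,D(x,z))$, so $D(x,z)\le t$. Using the same $z$ at $y$, together with (13) and symmetry, we get
$$|F(x,t)-F(y,t)|\lesssim D(x,y)\,w(x,t)\qquad\text{for }t\ge D(x,y).\tag{19}$$

Fix a smooth $\chi\ge0$ on $\mathbb R$, supported in $[0,1/16]$, with integral 1. On $t>\sigma$, let $\zeta_{x,\sigma}(dt)=\chi'(\lambda_x[\sigma,t])\,\lambda_x(dt)$. This signed measure has mass zero and total variation $\int|\chi'|$. Put
$$G(x,\sigma)=\int_\sigma^\infty\chi(\lambda_x[\sigma,t])F(x,t)\,\lambda_x(dt),\qquad V(x,\sigma)=\frac1{\theta(x,\sigma)}\int F(x,t)\,\zeta_{x,\sigma}(dt).$$
By Fubini's theorem, for $0<s_0<s_1$,
$$G(x,s_0)-G(x,s_1)=\int_{s_0}^{s_1}V(x,\sigma)\,g(x,\sigma)\,d\sigma.\tag{20}$$
The number $G(x,\sigma)$ is an average of values $F(x,t)$ to which (18) applies. Hence $G(x,\sigma)\to f(x)$ as $\sigma\to0$. Since $w(x,t)\to0$, we also have $G(x,\sigma)\to\min f$ as $\sigma\to\infty$.

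We claim that, with $r=D(x,y)$,
$$|V(x,\sigma)|\lesssim1,\qquad|V(x,\sigma)-V(y,\sigma)|\lesssim r/\sigma.\tag{21}$$
The first bound follows from (18), because $\zeta_{x,\sigma}$ has mass zero. For the second, we may therefore assume that $r/\sigma$ is so small that the left side of (16) is at most $1/16$. Both $\zeta_{x,\sigma}$ and $\zeta_{y,\sigma}$ are then carried by $\{t:\lambda_x[\sigma,t]\le1/8\}$. Since $\chi'$ is bounded and Lipschitz, their difference has total variation $\lesssim r/\sigma$. Now write
$$(\theta V)(x,\sigma)-(\theta V)(y,\sigma)=\int\big(F(x,t)-f(x)\big)\,d(\zeta_{x,\sigma}-\zeta_{y,\sigma})+\int\big(F(x,t)-F(y,t)\big)\,d\zeta_{y,\sigma}.$$
By (18) and (19), this is $\lesssim r\,w(x,\sigma)$ in absolute value. Dividing by $\theta(x,\sigma)$ and using (13) proves (21).

**The pieces.** Put $f_i(x)=\int_{s_0}^{s_1}V(x,\sigma)g_i(x,\sigma)\,d\sigma$. By (21) and (13)–(15),
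$$|f_i(x)-f_i(y)|\lesssim\int_0^r\big(g_i(x,\sigma)+g_i(y,\sigma)\big)d\sigma+\int_r^\infty\Big(\frac r\sigma g_i(x,\sigma)+|g_i(x,\sigma)-g_i(y,\sigma)|\Big)d\sigma\lesssim r\,w_i(x,r).$$
Normalize all functions to vanish at a fixed point. Let $s_0\to0$ and $s_1\to\infty$, and then $\delta\to0$, along convergent subsequences. The piece $f_0$ tends to zero. By (20), the other limits add up to $f$ plus a constant, which we subtract from $f_1$. □

### A.4 Two Compatible Costs

*Proof of Proposition 5.* Discard the diagonal entries of both plans. The arcs of $\Pi_1$ and the reversed arcs of $\Pi_2$ form a circulation, which decomposes into cycles. Give a step $e$ coming from $\Pi_j$ the *class* $j$ and the *price* $h_j(e)$.

For a walk $I$, let $F(I)$ be the value of $f$ at its start minus the value at its end. We have $\langle f,\mu-\nu\rangle=\sum_{x,y}\Pi_1(x,y)(f(x)-f(y))$. It thus suffices to prove, for each cycle, that
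$$\sum_{e\text{ of class }1}F(e)\lesssim c^{-3}\sum_e\operatorname{price}(e).\tag{22}$$
We prove this for the walk that winds many times around the cycle, with an additive error independent of the number of turns. Dividing by that number then gives (22).

**A hierarchy of subwalks.** Put $\Lambda=2/c$, $h^+=\max(h_1,h_2)$ and $h^-=\min(h_1,h_2)$. A subwalk has *type 1* if $h_1\ge\Lambda h_2$ on it, and *type 2* if $h_2\ge\Lambda h_1$.

The root is the whole walk, and it receives label 1 whatever its type. The children of a node with label $j$ are found by scanning its steps in order. At the next unused step of type $3-j$, start a child with label $3-j$. Extend it step by step for as long as it keeps that type and stays within its parent. Then resume the scan.

Every child of a nonroot node is strictly shorter than its parent, so the hierarchy is finite. A node *owns* those of its steps that lie in none of its children. A step owned by a node with label $j$ does not have type $3-j$, so $|F(e)|\le\Lambda h_j(e)$.

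The left side of (22) is the sum of three terms:

- the sum of $F$ over the steps of class 1 owned by nodes with label 1;
- minus the sum of $F$ over the steps of class 2 owned by nodes with label 2;
- the sum of $F$ over all steps owned by nodes with label 2.

Together, the first two are at most $\Lambda$ times the total price. The third equals $\sum_I\pm F(I)$ over the nonroot nodes, with sign $+$ for label 2 and $-$ for label 1. Since $|F(I)|\le2h^+(I)$, it remains to bound $\sum_Ih^+(I)$.

**The smaller cost.** Let $I$ be a nonroot node of type $j$. Apply (4) to $I$, giving class $j$ to its children and their own class to the steps it owns. We have $h_j(I)\ge\Lambda h^-(I)$, and $h_j=h^-$ on each child. Therefore
$$c\,h^-(I)\le\frac1\Lambda\sum_{I'\text{ child of }I}h^-(I')+\sum_{e\text{ owned by }I}\operatorname{price}(e).$$
Summing over the nonroot nodes and using $1/\Lambda=c/2$ gives
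$$\sum_Ih^-(I)\le\frac2c\sum_e\operatorname{price}(e).\tag{23}$$

**The larger cost.** Suppose that $I$ ends where its parent ends. If the parent is not the root, their types are opposite, so $h^+(I)\le2h^-(\text{parent})$. Each parent has at most one such child. The one belonging to the root contributes at most $2h^+(X)$, which is our additive error.

Otherwise $I$ was stopped by the next step $e$ of its parent. Let $j$ be the type of $I$, and let $J$ be $I$ followed by $e$. Since $J$ does not have type $j$, both $h_1(J)$ and $h_2(J)$ are at least $h_j(J)/\Lambda$. Apply (4) to $J$, giving class $3-j$ to $I$ and its own class to $e$. This gives
$$h^+(I)\le2h_j(J)\le\frac{2\Lambda}c\big(h^-(I)+\operatorname{price}(e)\big).$$
A step stops at most one node, because only the highest node ending just before it can have a parent that contains it. Summing these bounds and using (23) proves (22).

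**Compatibility of $Q^9d_i$ and $R_i$.** Let a walk $P$ be cut into subwalks with classes. By (9), it contains points $x,z$ with $d_i(x,z)\asymp d_i(P)$ and $D(x,z)\asymp D(P)$. They are joined by a walk that makes at most one step within the point set of each subwalk. Proposition 2 gives
$$\sum_{j(I)=1}\frac{d_i(I)}{d_i(P)}+\sum_{j(I)=2}\frac{D(I)}{D(P)}\gtrsim1 .$$
By (3), $R_i(I)/R_i(P)\ge D(I)/D(P)$. This proves (4) with $c\gtrsim1$. □

### A.5 Sorted Costs

*Proof of Theorem 3.* By continuity, we may assume that $C$ is positive. Take a real $\Omega\ge\max C/\min C$ large enough to reproduce the symbolic run. Write $\ell_t=\ell(e_t)$.

**The metric.** The sequence $\ell_t$ is nondecreasing, because a path allowed for $t+1$ is either allowed for $t$ or uses $e_t$. A path $P$ between the ends of $e_t$ either uses an edge of index at least $t$ or satisfies $\|P\|\ge\ell_t$. Hence $\ell_t/2\le D(e_t)\le\ell_t$.

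We show by induction on $t$ that
$$\frac{C(e_t)}{C(e_j)}\le14\,\frac{\ell_t}{\ell_j}-6\qquad\text{for }t>j.\tag{24}$$
Rescale so that $C(e_j)=\ell_j=1$. If no path was allowed for $t$, then $C(e_t)\le\Omega\le\ell_t$, which suffices.

Otherwise let $P$ be the path defining $\ell_t$. It joins the ends of some $e_s$ with $C(e_s)\ge C(e_t)$. Suppose that $h$ of its edges have index above $j$, and let $\ell'$ be their total length. The remaining edges form at most $h+1$ runs, of total length at most $\ell_t-\ell'$.

Cut each run into as few pieces as possible, each being a single edge or a subpath with an odd number of edges and length below $1/2$. The ends of each piece form a pair of index at most $j$, so their cost is at most 1. By minimality, any three consecutive pieces have total length at least $1/2$. A run of length $x$ thus has at most $6x+2$ pieces. The metric inequality and the induction hypothesis give
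$$C(e_t)\le(14\ell'-6h)+6(\ell_t-\ell')+2(h+1)=6\ell_t+8\ell'-4h+2 .$$
We have $\ell'\le\ell_t$ if $h\ge2$, $\ell'\le\ell_t/2$ if $h=1$, and $\ell'=0$ if $h=0$. Since $\ell_t\ge1$, (24) follows in each case.

The function $\psi(x)=\min_jC(e_j)(1+28x/\ell_j)$ is positive, nondecreasing, concave and piecewise linear. By (24) and the order of the list,
$$C\le\psi(D)\le29\,C.\tag{25}$$

**The batches.** Let $S_t$ be the $D$-cost of the first $t$ batches. Send a partial plan of mass $1-u_t$ and cost $c(u_t)$ forwards, and send the first $t-1$ batches backwards. The net outflow at each source and the net inflow at each target are at most their unmatched masses. The net flow from $\mathcal A$ to $\mathcal B$ is $u_{t-1}-u_t$.

Decompose this flow into cycles and paths from points of net outflow to points of net inflow. The paths from $\mathcal A$ to $\mathcal B$ carry mass at least $u_{t-1}-u_t$. Replacing them by direct edges shows that batch $t$ costs at most $S_{t-1}+c(u_t)$. Thus $S_t\le2S_{t-1}+c(u_t)$, and by induction $S_t\le2c(u_t)$.

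If $u$ is a multiple of $1/N$ in $[u_t,u_{t-1})$, then $c(u)>c(u_t)/4$. The first $t$ batches therefore cost at most $8c(u)$ and leave mass at most $u$. For every $s>0$ and every multiple $u$ of $1/N$ in $[0,1]$, we get
$$\langle\min(D,s),\Pi\rangle\le8c(u)+su .$$
Choose an optimal plan for $\min(D,s)$ whose entries are multiples of $1/N$, and let $u$ be its mass on $\{D>s\}$. Then $c(u)+su\le W_{\min(D,s)}$. So $\Pi$ has ratio at most 8 for every cost $\min(D,s)$.

On the range of $D$, the function $\psi$ is a nonnegative combination of a constant and such truncations. With (25), this gives
$$\langle C,\Pi\rangle\le\langle\psi(D),\Pi\rangle\le8W_{\psi(D)}\le232\,W_C .$$

**Running time.** Step 1 reduces to shortest paths by trying each possible longest edge. All lengths are polynomials in $\Omega$ of degree below $nm$, with nonnegative integer coefficients of polynomial bit length. The same holds for $Nc(u)$. From $c(u_t)$ to $c(u_{t-1})$, either the degree falls or the leading coefficient falls by a factor of at least 4. Hence $T$ is polynomial.

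Each $u_t$ is found by binary search. Each partial plan is an integral minimum-cost flow, computed by capacity scaling with additions and comparisons of costs only (Edmonds and Karp, 1972). □

### A.6 Higher Powers of the Distance

*Proof of Proposition 1.* Take sources $0,\dots,n-1$ and targets $1,\dots,n$, with the costs $C=|a-b|$ and $C'=\min(C,1)$. A list sorted by $C$ is also sorted by $C'$.

Let a plan put mass $u$ on the pairs with $a\ne b$. Its cost for $(C')^p$ is $u$, while the optimum is $1/n$. Its mean displacement is at least 1, so by Hölder's inequality its cost for $C^p$ is at least $u^{1-p}$, while the optimum is 1. Finally, $\max(nu,u^{1-p})\ge n^{(p-1)/p}$, and we take $p$-th roots. □
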